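# Knot-Independent Convergence of Least-Squares Progressive Iterative Approximation in the Maximum Norm: Curves versus Patches and Solids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Zhang proved that least-squares progressive iterative approximation (LSPIA) converges even for singular fitting systems. We ask whether all control points converge at a rate independent of their number and of the knots. For B-spline curves of any degree and continuous data, we prove that they do. The reason is that the resolvent of the normalized B-spline Gram matrix is bounded in the maximum norm, uniformly in the knots, at every point outside the disc $|z-\frac12|\le\frac12$. This extends Shadrin's theorem, which concerns $z=0$. For discrete data spread evenly over each of boundedly many intervals, with holes and singular systems allowed, $O(\lambda^{-1}\log\frac{2}{\lambda\varepsilon})$ iterations give accuracy $\varepsilon$, where $\lambda$ is the smallest nonzero eigenvalue. Among tensor products of equal degrees, knot-independent convergence holds only for bilinear patches. Bicubic patches and tricubic solids can amplify the error exponentially before they converge.

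## 1. Introduction

Least-squares fitting by B-splines is a standard way to turn a large data set into a curve, patch or solid. LSPIA [1] solves the fitting system by moving each control point by a weighted average of the nearby residuals. Large data sets and data with holes often give singular systems, and Lin, Cao and Zhang [2] showed that LSPIA converges for these as well. Their result concerns one fixed system. For large problems one wants more: the number of iterations needed to bring *every* control point within a tolerance should not grow when data are added or knots are inserted.

Eigenvalues alone do not settle this question. The iterative matrix is symmetric only in an inner product with weights $\mu_i$. Passing to the maximum norm costs a factor $(\sum_i\mu_i/\min_i\mu_i)^{1/2}$, which grows with the number of control points and with the grading of the knots. We prove the following.

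- For curves and continuous data, the error after $k$ iterations is at most $C\rho^k$ times the initial error, where $C$ and $\rho<1$ depend only on the degree (Theorem 1).
- For curves and piecewise evenly distributed discrete data, singular or not, the smallest nonzero eigenvalue controls both the convergence and the size of the limit, uniformly in the knots (Theorem 2).
- For tensor products of equal degrees, knot-independent convergence fails except for bilinear patches (Theorem 3). A bounded number of extra univariate sweeps restores it for continuous data (Remark 5).

The PIA family of methods is surveyed in [3]. Versions of LSPIA with memory [4], varying step sizes [5] and randomization [6] have been analyzed through eigenvalues and Euclidean norms. The same matrix occurs in isogeometric mass lumping, and its spectrum is studied in [7].

The closest work in the maximum norm concerns the *limit* of the iteration, that is, the orthogonal spline projector. De Boor [8] bounded it in terms of a global mesh ratio. Shadrin [9] proved de Boor's conjecture that no mesh ratio is needed; see also [10, 11]. In matrix terms, this bounds the resolvent at $z=0$, whereas the iteration requires a bound along a complex contour around the spectrum. We use Shadrin's theorem near $z=0$ and a new argument elsewhere: solutions of the eigenvalue equation with nonreal $z$ are planar spirals, whose area is controlled by a conservation law. Splines of one lower degree and a conserved quadratic quantity already appear in Shadrin's proof. We also borrow Milnor's way of measuring turning by averaged sign changes [14], and a decay argument of Demko [12].

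Section 2 gives the iterative format and proves the results for curves. Section 3 presents the examples that decide the question for patches and solids, and Section 4 concludes.

## 2. The iterative format and its convergence in the maximum norm

Fix a degree $p\ge1$. Let $B_0,\dots,B_n$ be the B-splines with knots $\tau_0\le\dots\le\tau_{n+p+1}$, where $\tau_i<\tau_{i+p+1}$. For fitting, the knot vector is clamped on $[0,1]$, and interior knots have multiplicity at most $p$. The coordinates of the data are fitted independently, so we take scalar data $Q_j$ with parameters $t_j\in[0,1]$, $j=0,\dots,m$.

Put $A=(B_i(t_j))_{j,i}$, $\mu_i=\sum_jB_i(t_j)$ and $\Lambda=\operatorname{diag}(1/\mu_i)$, with entry $0$ where $\mu_i=0$. The format of [2] is
$$P^{(k+1)}=P^{(k)}+\Lambda A^T(Q-AP^{(k)}),\qquad M:=\Lambda A^TA. \tag{1}$$
For continuous data, sums become integrals, and $M$ becomes
$$G=\left(\frac{\int B_iB_l}{\int B_i}\right)_{i,l=0}^n. \tag{2}$$
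The error is then multiplied by $I-G$ in each step. We use (2), with integrals over $\mathbb R$, for unclamped knots too. Thus a principal submatrix of $G$ on consecutive indices, called a *section*, is again of the form (2).

Throughout, $\|\cdot\|$ is the maximum norm, $z=x+\mathrm iy$, and $u\wedge v=\operatorname{Im}(\bar uv)$. Both $M$ and $G$ are nonnegative, have norm at most $1$, and vanish for $|i-l|>p$. Both are diagonally similar to symmetric positive semidefinite matrices.

A matrix is *totally positive* (TP) if all its minors are nonnegative, and *strictly* so (STP) if they are all positive. We use these standard facts [15, 16].

- B-spline collocation matrices are TP, and so are products of TP matrices and their continuous analogues, such as $G$.
- Every TP matrix is a limit of STP matrices.
- A matrix is STP if its minors on consecutive rows and columns are positive (Fekete).
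- A TP matrix does not increase the number of sign changes of a real vector.
- A square TP matrix has real eigenvalues. Its inverse, if it exists, has checkerboard signs.

**Remark 1.** Shadrin's theorem [9], in the form [11, Theorem 5.1], provides a constant $\kappa_p$ such that
$$\|G^{-1}\|\le\kappa_p \tag{3}$$
for all clamped knot vectors. It extends to sections, and hence to all knot vectors, as in [17]. Indeed, deleting the first or last index $r$ changes $X=G^{-1}$ into $(X_{il}-X_{ir}X_{rl}/X_{rr})$. By the checkerboard signs, no entry grows in modulus.

We begin with three lemmas on total positivity. The first is familiar from corner cutting.

**Lemma 1.** *Let $K$ be TP with row sums $1$. Then the matrix $K'$ determined by*
$$(Kc)_l-(Kc)_{l-1}=\sum_jK'_{lj}(c_j-c_{j-1}),\qquad K'_{lj}=\sum_{r\ge j}(K_{lr}-K_{l-1,r}),$$
*is TP. Here $l$ and $j$ run over all row and column indices except the first.*

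**Proof:** By approximation and rescaling of rows, assume that $K$ is STP. Consider the minor of $K'$ on rows $l+1,\dots,l+s$ and columns $j_1<\dots<j_s$. Take rows $l,\dots,l+s$ of $K$, cut the columns before $j_1,\dots,j_s$, and add the columns within each group. The resulting square matrix has positive determinant.

Add to each column all columns on its right, and take differences of consecutive rows. The first column becomes $(1,0,\dots,0)^T$, so this determinant equals the minor. Fekete's criterion applies. □

In Lemmas 2, 4 and 5, the knots are simple and are continued to a sequence $(\tau_i)_{i\in\mathbb Z}$ tending to $\pm\infty$. Let $\pi_{i,0}$ be the unit mass at $\tau_i$. For $r\ge1$, let $\pi_{i,r}$ be the probability measure whose density is proportional to the B-spline with knots $\tau_i,\dots,\tau_{i+r}$. By the derivative formula, the B-spline of degree $r$ satisfies
$$B_{i,r}(t)=\pi_{i+1,r}((t,\infty))-\pi_{i,r}((t,\infty)). \tag{4}$$
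Call a sequence of measures $(h_l)$ TP if $(h_l(I_j))$ is TP for all disjoint intervals $I_1<I_2<\cdots$.

**Lemma 2.** *For every $r\ge0$, the interleaved sequence $\dots,\pi_{i,r},\pi_{i,r+1},\pi_{i+1,r},\pi_{i+1,r+1},\dots$ is TP.*

**Proof:** For $r=0$, the measures are carried by the disjoint ordered sets $\{\tau_i\}$ and $(\tau_i,\tau_{i+1})$. So every minor equals the product of its diagonal entries.

Let $(h_l)$ be the sequence for some $r$, and put $u_l(t)=h_l((t,\infty))-h_{l-1}((t,\infty))$. Lemma 1, applied to partitions of $\mathbb R$ into intervals, shows that the collocation matrices of $(u_l)$ are TP. So are those of $(u_l+u_{l+1})$. By (4), the functions $u_l+u_{l+1}$ are positive multiples of the densities of the sequence for $r+1$, in the correct order. □

**Lemma 3.** *Let $K$ be TP with columns $0,\dots,n$, where $n\ge1$. Let $r_0<\dots<r_{n-1}$ be row indices, with $r_{n-1}$ the last row. Suppose that $y>0$, $c\in\mathbb C^{n+1}$, $w=Kc$, and*
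$$w_{r_i}=zc_i,\qquad 0\le i<n.$$
*Then $u\wedge v\ge0$ for any two consecutive terms $u,v$ of $(c_0,\dots,c_n)$ or of $(c_0,w,c_n)$. If $K$ is STP and $c_n\neq0$, these inequalities are strict for a dense set of $z$.*

**Proof:** Since square TP matrices have real eigenvalues, $c$ is determined by $c_n$. We may take $c_n=1$, and then $c$ is continuous in $(K,z)$. So it suffices to prove the last assertion.

The entries of $c$ and $w$ are rational functions of $z$ that are positive for large real $z$. Hence, for a dense set of $z$, none of them vanishes and no quotient of two of them is negative. Fix such a $z$, and let $\phi=\arg z\in(0,\pi)$.

For a sequence $v$ of nonzero complex numbers, let $\Theta(v)$ be the sum of the unsigned angles $\angle(v_{l-1},v_l)\in[0,\pi]$. It equals the integral over $\psi\in[0,\pi]$ of the number of sign changes of $\operatorname{Im}(e^{-\mathrm i\psi}v)$. So TP matrices do not increase $\Theta$.

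The real span of the entries of $c$ contains $c_0$ and $zc_0$, and is therefore $\mathbb C$. Hence every $w'$ near $w$ equals $\tilde Kc$ for a real matrix $\tilde K$ near $K$, which is still STP. Adding a first row $(1,0,\dots,0)$ and a last row $(0,\dots,0,1)$ preserves total positivity. Therefore
$$\Theta(c_0,w',c_n)\le\Theta(c)\qquad\text{for all } w' \text{ near } w.$$
On the other hand, the triangle inequality for angles gives
$$\Theta(c_0,w,c_n)\ \ge\ \phi+\sum_{i=1}^{n-1}\angle(c_{i-1},c_i)+\angle(zc_{n-1},c_n)\ \ge\ \Theta(c). \tag{5}$$
Thus both inequalities in (5) are equalities, and $w$ is a local maximum of $\Theta(c_0,\cdot,c_n)$.

Let $\theta_l\in(-\pi,\pi)$ be the signed angles between consecutive terms of $(c_0,w,c_n)$. Rotating one entry of $w$ by a small $\epsilon$ replaces $|\theta_l|+|\theta_{l+1}|$ by $|\theta_l+\epsilon|+|\theta_{l+1}-\epsilon|$. Local maximality therefore forces all $\theta_l$ to be nonzero and of one sign.

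By equality in (5), the angles between $c_0$ and $zc_0$ have total size $\phi<\pi$, so this sign is positive. Those between $zc_{i-1}$ and $zc_i$ add up to $\angle(c_{i-1},c_i)<\pi$, so $c_{i-1}\wedge c_i>0$ for $i<n$. Finally, $\phi$ and the last angle add up to $\angle(c_{n-1},c_n)<\pi$, which gives the case $i=n$. □

We now apply this to splines. Let
$$U=\{z:\ x\ge0,\ y>0,\ |z|^2>x\},$$
the part of the first quadrant outside the disc $|z-\frac12|\le\frac12$. For $z\in U$ and $n\ge1$, define $c=c^{(n)}$ and $f=\sum_ic_iB_i$ by
$$c_i=0\ \ (i<0),\qquad c_i=1\ \ (i\ge n),\qquad g_i:=\int f\,d\pi_{i,p+1}=zc_i\ \ (0\le i<n). \tag{6}$$
There is exactly one solution, because sections of $G$ have real eigenvalues. Put
$$e_i=\int f\,d\pi_{i,p},\qquad \delta_i=c_i-c_{i-1},\qquad a_i=c_{i-1}\wedge c_i,\qquad L=\frac{|z-1|}{y}\ge1.$$

**Lemma 4.** *The solution of (6) has the following properties.*

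(a) *$a_i\ge0$ for all $i$, and $|\delta_n|\ge y/|z|$.*

(b) *For $1\le i\le n$, we have $|c_{i-1}|^2\le\operatorname{Re}(\bar c_{i-1}c_i)+\frac{1-x}{y}a_i$. In particular, $|c_{i-1}|\le L|c_i|$.*

(c) *For $0\le i<n$, we have $\operatorname{Re}(\bar\delta_ie_i)\ge\frac{|z|^2-x}{y}\,a_i$.*

**Proof:** Let $K$ map $(c_{-1},c_0,\dots,c_n)$ to $(e_0,g_0,\dots,e_{n-1},g_{n-1})$. Its columns correspond to $\sum_{l<0}B_l,\ B_0,\dots,B_{n-1},\ \sum_{l\ge n}B_l$. By Lemma 2, $K$ is TP with row sums $1$.

We prove the assertions for every such matrix. They are preserved under limits in $(K,z)$. So we may assume that $K$ is STP, and that the inequalities of Lemma 3 are strict for $K$ without its first column. That column can be omitted because $c_{-1}=0$.

(a) Lemma 3 gives $a_i>0$ for $1\le i\le n$, and the other $a_i$ vanish. It also gives $\operatorname{Im}(zc_{n-1})\le0$, that is, $\operatorname{Im}(z\delta_n)\ge y$.

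(b) Consider the real rational function $F(z)=\delta_i/c_{i-1}$. By Lemma 3, $\operatorname{Im}F\ge0$ on the whole upper half-plane.

For real $z>1$, the vector $c$ is the fixed point of the contraction $c_l\mapsto g_l/z$, $0\le l<n$, with $c_{-1}=0$ and $c_n=1$ held fixed. By Lemma 1, this map preserves nondecreasing sequences. Hence $0<c_{i-1}\le c_i$, and $F$ is finite and nonnegative on $(1,\infty)$.

The partial fraction expansion of $F$ therefore reads
$$F(z)=\beta_0+\beta_1z+\sum_s\frac{\gamma_s}{\xi_s-z},\qquad\beta_1\ge0,\quad\gamma_s>0,\quad\xi_s<1,$$
and $F(1)\ge0$. Consequently,
$$\frac{F(z)}{z-1}=\frac{F(1)}{z-1}+\beta_1+\sum_s\frac{\gamma_s}{(1-\xi_s)(z-\xi_s)}$$
has nonpositive imaginary part for $y>0$. This says that $\operatorname{Im}\big((z-1)\bar\delta_ic_{i-1}\big)\ge0$.

Write $\bar\delta_ic_{i-1}=X_i-\mathrm ia_i$, where $X_i=\operatorname{Re}(\bar c_{i-1}c_i)-|c_{i-1}|^2$. The inequality becomes
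$$yX_i+(1-x)a_i\ge0. \tag{7}$$
This is the first claim. The second follows by the Cauchy–Schwarz inequality.

(c) Put the row $(1,0,\dots,0)$ on top of $K$, and write $g_{-1}=0$ for its output. By Lemma 1, the sequence with terms $e_i-g_{i-1},\ g_i-e_i$ is a TP image of $(\delta_0,\dots,\delta_n)$. Adding the first row of each pair to the second preserves total positivity. It produces the terms $e_i-g_{i-1}$ and $g_i-g_{i-1}=z\delta_i$. Lemma 3, applied to $\delta$, gives
$$(e_i-g_{i-1})\wedge(g_i-g_{i-1})\ge0. \tag{8}$$

Let $1\le i<n$. Since $g_{i-1}\wedge g_i=|z|^2a_i>0$, we can write $e_i=\alpha g_{i-1}+\beta g_i$ with real $\alpha,\beta$. Lemma 3, applied to $c$, gives $\alpha,\beta\ge0$, and (8) gives $\alpha+\beta\ge1$. By (7) and $x\ge0$,
$$\operatorname{Re}(\bar\delta_ig_{i-1})=xX_i+ya_i\ge\frac{|z|^2-x}{y}\,a_i,\qquad
\operatorname{Re}(\bar\delta_ig_i)=\operatorname{Re}(\bar\delta_ig_{i-1})+x|\delta_i|^2.$$
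This proves (c) for $i\ge1$.

For $i=0$, Lemma 3 gives $e_0=\alpha c_0+\beta zc_0$ with $\alpha,\beta\ge0$. Since $\delta_0=c_0$, we get $\operatorname{Re}(\bar\delta_0e_0)\ge0=a_0$. □

**Lemma 5.** *The solution of (6) satisfies $\sum_{i<n}|c_i|^2\le C$. The constant depends only on $p$ and $z$, and is bounded on compact subsets of $U$.*

**Proof:** By (4), $f'$ is the density of $\sum_{i=0}^n\delta_i\pi_{i,p}$. Since $f(-\infty)=0$ and $f(+\infty)=1$, we have the conservation law
$$1=\int(|f|^2)'=2\sum_{i=0}^n\operatorname{Re}(\bar\delta_ie_i). \tag{9}$$
Lemma 4(b) gives $|c_i|\le L^{n-i}$ for $i\le n$. Hence $|\delta_ne_n|\le2L^{p+1}$ and $a_n\le L$. By (9) and Lemma 4(c),
$$\sum_ia_i\le C. \tag{10}$$

It remains to compare the radius of the spiral with its area. Let $i<n$ and $c_{i-p}\neq0$. Then $c_l\ne0$ for all $l\ge i-p$, by Lemma 4(b).

The point $zc_i=g_i$ is a convex combination of the $c_l$ with $|l-i|\le p$. Since $\phi=\arg z\le\pi/2$, one of these satisfies $\angle(c_i,c_l)\ge\phi$. So there is an $r$ with $i-p<r\le\min(i+p,n)$ and $\angle(c_{r-1},c_r)\ge\phi/p$.

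As $a_r\ge0$, this implies $\operatorname{Re}(\bar c_{r-1}c_r)\le a_r\cot(\phi/p)$. Lemma 4(b) now yields
$$|c_{i-p}|^2\le L^{4p}|c_{r-1}|^2\le L^{4p}\big(\cot(\phi/p)+L\big)\,a_r.$$
Sum over $i<n$ and use (10). The remaining $p$ entries have modulus at most $L^p$. □

The next lemma converts such estimates into resolvent bounds.

**Lemma 6.** *Let $W$ be diagonally similar to a real symmetric matrix. Put $T=W-zI$ with $y\ne0$, and $R=T^{-1}$. Split the indices into sets $J$ and $F$, and let $S=T_{JJ}-T_{JF}T_{FF}^{-1}T_{FJ}$. Then*
$$\|R\|\le\|T_{FF}^{-1}\|+\big(1+\|T\|\,\|T_{FF}^{-1}\|\big)^2\|R_{JJ}\|, \tag{11}$$
$$\|R_{JJ}\|\le|J|!\;|y|^{-|J|}\,\|S\|^{|J|-1}. \tag{12}$$

**Proof:** The block inversion formula gives (11) and $R_{JJ}=S^{-1}$. Principal minors are invariant under diagonal similarity, and the resolvent of a real symmetric matrix has Euclidean norm at most $1/|y|$. So $|\det R_{JJ}|\le|y|^{-|J|}$. Now use $R_{JJ}=(\det R_{JJ})\operatorname{adj}S$. □

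**Theorem 1.** *Let $p\ge1$ and*
$$\Omega_p=\{|z-\tfrac12|>\tfrac12\}\cup\{|z|<1/\kappa_p\}.$$

(i) *For every compact $Z\subset\Omega_p$, there is a constant $C(p,Z)$ such that*
$$\|(G-zI)^{-1}\|\le C(p,Z)$$
*for all $z\in Z$, all $n$ and all knot vectors.*

(ii) *For every step size $0<\omega<2$, there are $C$ and $\rho<1$, depending only on $p$ and $\omega$, such that*
$$\|(I-\omega G)^k\|\le C\rho^k$$
*for all $k$, all $n$ and all knot vectors. The case $\omega=1$ is LSPIA for continuous data.*

**Proof:** Since $G$ depends continuously on the knots, we may assume that they are simple. In parts (1)–(3), $z$ lies in a compact subset of $U$. Vectors are extended by zero.

(1) *A one-sided estimate.* If $((G-zI)v)_i=0$ for $0\le i<j$, where $1\le j\le n$, then
$$\sum_{i<j}|v_i|^2\le C\sum_{j\le l<j+p}|v_l|^2. \tag{13}$$
To see this, put
$$u^{(l)}=\frac{c^{(l)}-c^{(l+1)}}{1-c^{(l+1)}_l}.$$
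This vector satisfies the equations with indices $0\le i<l$. Its $l$-th entry is $1$, and its later entries vanish. By Lemmas 4(a) and 5, $\|u^{(l)}\|_2\le C$.

A unit triangular system of order $p$ therefore gives a combination of $u^{(j)},\dots,u^{(j+p-1)}$ that agrees with $v$ at the indices $j,\dots,j+p-1$. The sum of the squared moduli of its coefficients is bounded by the right side of (13). The combination also agrees with $v$ at the indices below $j$, because $z$ is not an eigenvalue of the section on $0,\dots,j-1$. This proves (13). Reflecting the knots gives its mirror image.

(2) *Entries near the diagonal.* Fix $j$, and let $J=\{j,\dots,j+p-1\}\cap\{0,\dots,n\}$. If $(G-zI)v$ is supported in $J$, then (13) and its mirror image give $\|v\|_2\le C\|v_J\|_2$.

The matrix $S$ of Lemma 6 maps $v_J$ to $((G-zI)v)_J$, so $\|S\|\le C$. By (12), $\|R_{JJ}\|\le C$. Hence the $j$-th column $v$ of $R=(G-zI)^{-1}$ satisfies $\|v\|_2\le C$.

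(3) *Decay.* For this column, put $V_l=\sum_{i<l}|v_i|^2$. For $l\le j$, estimate (13) gives $V_l\le C(V_{l+p}-V_l)$, that is,
$$V_l\le\frac{C}{1+C}\,V_{l+p}.$$
The same argument works to the right of $j$. Thus $|R_{ij}|\le Cq^{|i-j|}$ with $q<1$ independent of the knots, and $\|R\|\le C$.

(4) *Other values of $z$.* Complex conjugation covers the reflection of $U$. Neumann series cover $|z|>1$ and, by (3), $|z|<1/\kappa_p$.

These sets contain the boundary of the half-disc $\{x\le0,\ |z|\le2\}$, on which the resolvent is holomorphic. The maximum principle covers its interior. This proves (i).

(5) *Powers.* Outside $\Omega_p$, we have $\kappa_p^{-2}\le|z|^2\le x$. Therefore
$$|1-\omega z|^2\le1-\omega(2-\omega)\kappa_p^{-2}.$$
Choose $\rho<1$ with $\rho^2$ larger than the right side. The circle $|1-\omega z|=\rho$ lies in $\Omega_p$ and encloses the spectrum. Cauchy's formula for $(1-\omega z)^k$ proves (ii). □

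We turn to discrete data, for which $M$ may be singular. Fix $\rho_0$ with $(1-\kappa_p^{-2})^{1/2}<\rho_0<1$, and put
$$Z=\{|1-z|\ge\rho_0,\ |z|\le3\},\qquad\Gamma=C(p,Z)\ge1,\qquad\eta=\frac1{16\Gamma}.$$
These depend only on $p$.

Call the parameters **$(H,\Delta)$-regular** if $[0,1]$ is a disjoint union of at most $H$ intervals, called *pieces*, each of which has a density $\sigma\ge0$ such that
$$\big|\#\{j:t_j\in I\}-\sigma|I|\big|\le\Delta+\eta\,\sigma|I|\qquad\text{for every interval }I\text{ in the piece}. \tag{14}$$

**Remark 2.** Equally spaced parameters are $(1,1)$-regular. A hole is a piece with $\sigma=0$, and the densities of different pieces are unrelated. Quantiles of a continuous positive density are regular, with $H$ and $\Delta$ independent of $m$. No relation between the knots and the parameters is assumed.

**Lemma 7.** *Suppose that the parameters are $(H,\Delta)$-regular. Then, for every knot vector,*
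$$\|(M-zI)^{-1}\|\le C|y|^{-N},\qquad z\in Z,\ y\ne0,$$
*where $N=8(p+1)H+6$ and $C=C(p,H,\Delta)$.*

**Proof:** Fix one piece. Let $\mathcal I$ be the set of consecutive indices whose B-splines are supported in it, and let $M_0=M_{\mathcal I\mathcal I}$. Put
$$\nu_i=\sigma\int B_i,\qquad D=(2p+1)\Delta,\qquad h=32(p+1)\Gamma(1+\Delta).$$

(1) *Comparison with $G$.* The superlevel sets of a B-spline are intervals. Write
$$B_iB_l=\int_0^1\!\!\int_0^1\mathbf 1_{\{B_i>\alpha\}\cap\{B_l>\beta\}}\,d\alpha\,d\beta,$$
apply (14), and sum over $|l-i|\le p$. For $i\in\mathcal I$, this gives $\sum_l|\mu_iM_{il}-\nu_iG_{il}|\le D+\eta\nu_i$. Hence
$$|\mu_i-\nu_i|\le D+\eta\nu_i,\qquad\nu_i\sum_l|M_{il}-G_{il}|\le2(D+\eta\nu_i). \tag{15}$$

(2) *Indices with many data points.* Consider the maximal runs of consecutive indices in $\mathcal I$ with $\nu_i<h^2$. Let $J$ be the union of those runs that contain an index with $\nu_i<h$, and let $F=\mathcal I\setminus J$. On $F$ we have $\nu_i\ge h$, so (15) gives
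$$\|M_{FF}-G_{FF}\|\le\frac1{4\Gamma}.$$

Suppose that $l\in F$ is coupled by $G$ to an index of $F$ beyond the nearest run of $J$ on one side. Choose $i$ in that run with $\nu_i<h$. The index $r$ adjacent to the run on the side of $l$ has $\nu_r\ge h^2$. Moreover, $\operatorname{supp}B_r\subset\operatorname{supp}B_l\cup\operatorname{supp}B_i$. Since $\int B_r=|\operatorname{supp}B_r|/(p+1)$, it follows that $\nu_l\ge h^2-h$.

For every $l'$ beyond the run, $B_lB_{l'}$ is supported in $\operatorname{supp}B_i$. So the sum of these entries $G_{ll'}$ is at most
$$(p+1)\frac{\nu_i}{\nu_l}\le\frac{p+1}{h-1}.$$
Counting both sides, we find that $M_{FF}$ is within $1/(2\Gamma)$ of a block diagonal matrix whose blocks are sections of $G$. By Theorem 1,
$$\|(M_{FF}-zI)^{-1}\|\le2\Gamma.$$

(3) *Indices with few data points.* If $\mu_i=0$, then row and column $i$ of $M$ vanish, and in this part we replace $\mu_i$ by $1$. The matrix $\tilde M$ with entries $(M_0)_{il}\sqrt{\mu_i/\mu_l}$ is symmetric and banded, with entries in $[0,1]$.

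Its resolvent $\tilde R$ satisfies $\|\tilde R\|\le Cy^{-2}$, by the commutator argument of [18]. In detail, let $v$ be the $r$-th column of $\tilde R$, and let $X=\operatorname{diag}(l-r)_l$. Then
$$Xv=\tilde R(\tilde MX-X\tilde M)v,$$
so $\|v\|_1\le C(\|v\|_2+\|Xv\|_2)\le Cy^{-2}$. Since $\tilde R$ is symmetric, the same holds for its rows.

Let $R=(M_0-zI)^{-1}$, so that $R_{rl}=\tilde R_{rl}\sqrt{\mu_l/\mu_r}$. The entry $M_{ir}$ is zero or an average of the values $B_r(t_j)$. Hence $M_{ir}\le\min(1,\mu_r)\le\sqrt{\mu_r}$. Also, $\mu_l\le C$ on $J$, by (15). From $zR=M_0R-I$ we obtain
$$|z|\sum_{l\in J}|R_{il}|\le1+\sum_{|r-i|\le p}\ \sum_{l\in J}\sqrt{\mu_l}\,|\tilde R_{rl}|\le Cy^{-2}.$$
Together with part (2) and (11), this gives $\|(M_0-zI)^{-1}\|\le C|y|^{-3}$.

(4) *Joining the pieces.* Now let $J$ consist of the indices whose supports lie in no single piece. Then $|J|\le(2p+2)H$. On the complement of $J$, the matrix $M$ is block diagonal with blocks of the form $M_0$. So $\|S\|\le C|y|^{-3}$ in Lemma 6. Applying (12) and then (11) proves the lemma. □

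**Theorem 2.** *Suppose that the parameters are $(H,\Delta)$-regular, and let $\lambda$ be the smallest nonzero eigenvalue of $M$. For every knot vector, whether or not $M$ is singular, the format (1) satisfies*
$$\|P^{(k)}-P^{(\infty)}\|\le C\lambda^{-N-1}(1-\gamma\lambda)^k\big(\|P^{(0)}\|+\|Q\|\big),$$
$$\|P^{(\infty)}\|\le C\lambda^{-N-1}\big(\|P^{(0)}\|+\|Q\|\big).$$
*Here $\gamma>0$ depends only on $p$, the exponent $N$ is that of Lemma 7, and $C=C(p,H,\Delta)$.*

**Proof:** The matrix $M$ is diagonalizable, with eigenvalues in $\{0\}\cup[\lambda,1]$. Let $\Pi$ be the spectral projector onto its range. Let $M^\#$ be its inverse on the range, extended by zero on the kernel.

The vector $b=\Lambda A^TQ$ lies in the range of $M$, and $\|b\|\le\|Q\|$. Thus
$$P^{(\infty)}=(I-\Pi)P^{(0)}+M^\#b,\qquad P^{(k)}-P^{(\infty)}=(I-M)^k\big(\Pi P^{(0)}-M^\#b\big). \tag{16}$$

Put $\gamma=(1-\rho_0)/2$ and $\xi=\gamma\lambda$. The circle $|1-z|=1-\xi$ lies in $Z$, encloses $[\lambda,1]$, and excludes $0$. We claim that the resolvent is bounded on it by $C\xi^{-N}$.

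Let $r=\xi/2$. The disc $|z-\xi|\le r$ lies in $Z$ and contains no eigenvalue. On its boundary, $|(z-\xi)^2-r^2|=2r|y|$. Apply Lemma 7 and the maximum principle to
$$\big((z-\xi)^2-r^2\big)^N(M-zI)^{-1}.$$
This proves the claim for $|z-\xi|\le r/2$.

On the rest of the left half of the circle, $|y|\ge r/4$, and Lemma 7 applies directly. On the right half, $|z|^2\ge5/4$, and the Neumann series applies. The claim follows.

Since $|z|\ge\xi$ on the circle, Cauchy's formula for $(1-z)^k$ and $(1-z)^k/z$ gives
$$\|(I-M)^k\Pi\|+\|(I-M)^kM^\#\|\le C\xi^{-N-1}(1-\xi)^k.$$
Insert this into (16). □

**Remark 3.** By Theorem 2, $O(\lambda^{-1}\log\frac2{\lambda\varepsilon})$ iterations bring every control point within $\varepsilon(\|P^{(0)}\|+\|Q\|)$ of its limit. The same bound then holds at every point of the curve, including the holes. The factor $\lambda^{-1}$ is necessary, since an eigenvector for $\lambda$ decays like $(1-\lambda)^k$.

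For equally spaced parameters, (15) holds with $\eta=0$. So $\lambda\ge1/(2\kappa_p)$ as soon as every B-spline support contains a number of parameters that is large enough in terms of $p$.

Some regularity of the parameters is needed. Take $p=1$, integer knots on $[0,n]$, and parameters sampled finely from the density $e^{\beta t}$, with $\beta$ large and fixed. Comparing the two quadratic forms on each knot interval bounds $\lambda$ below, independently of $n$. However, the interior rows of $M$ are close to those of the shift matrix. An alternating error therefore nearly doubles in each step, for as many steps as we like when $n$ is large.

## 3. Examples

Take the geometric knots $\tau_i=q^i$, a classical test case for spline projectors [13], and let $q\to\infty$. After scaling so that $\tau_{i+p+1}=1$, all earlier knots tend to $0$ and all later ones tend to $\infty$. On $(0,1)$, we have $B_i\to(1-t)^p$. By (4), $B_l\to0$ for $l\ge i+2$, and the same is clear for $l<i$. Hence
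$$G_{ii}\to\frac{p+1}{2p+1},\qquad G_{i,i+1}\to\frac p{2p+1}, \tag{17}$$
and all other entries tend to $0$. The limit has the symbol
$$\ell(w)=\frac{p+1+pw}{2p+1}.$$
This maps the closed unit disc onto the disc $D_p$ with diameter $[\frac1{2p+1},1]$.

**Remark 4.** For $|w|<1$, the vector $(w^i)_{i=0}^n$ satisfies the limiting eigenvalue equations for $z=\ell(w)$, up to an error of size at most $|w|^{n+1}$. So no knot-independent resolvent bound holds in the interior of $D_p$. These interiors exhaust $\{|z-\frac12|<\frac12\}$ as $p\to\infty$. Thus the disc in Theorem 1 is the smallest closed set that works for all degrees.

For a tensor product in $d$ variables and continuous data, the error is multiplied by $I-G_1\otimes\dots\otimes G_d$. Let
$$E_k(d,p)=\sup\big\|(I-G_1\otimes\dots\otimes G_d)^k\big\|,$$
where the supremum is over all clamped knot vectors of degree $p$.

**Theorem 3.** *Let $d\ge2$ and $p\ge1$.*

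(i) *For bilinear patches, $E_k(2,1)\le C\rho^k$ with $\rho<1$.*

(ii) *For biquadratic patches, $E_k(2,2)\ge1$ for all $k$.*

(iii) *In all other cases, $E_k(d,p)\ge\beta^k$ for some $\beta>1$. In particular, $E_k(2,3)\ge1.03^k$ and $E_k(3,3)\ge1.11^k$.*

**Proof:** Fix $k$, and take a clamped knot vector with a long geometric stretch. By (17), a central row of the $k$-th power tends to the coefficient array of
$$\big(1-\ell(w_1)\cdots\ell(w_d)\big)^k.$$
The sum of the moduli of these coefficients is at least the modulus of the polynomial at any point of the closed unit polydisc. The reciprocals of the points of $D_p$ form the disc $|u-p-1|\le p$. Therefore
$$E_k(d,p)\ge|1-u^{-d}|^k\qquad\text{whenever }|u-p-1|\le p.$$
These discs increase with $p$. Also, $|1-u^{-d}|>1$ exactly when $\operatorname{Re}u^d<\frac12$, with equality when $\operatorname{Re}u^d=\frac12$.

For (ii), take $u=(3+\mathrm i\sqrt7)/2$. Then $|u-3|=2$ and $\operatorname{Re}u^2=\frac12$.

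For (iii) with $d\ge3$, the ray $\arg u=\pi/(2d)$ meets the disc $|u-2|\le1$. On this ray, $\operatorname{Re}u^d=0$.

For $p\ge3$, the point $u=\frac43(1+\mathrm i)$ is admissible, and
$$|1-u^{-2}|=\frac{|32+9\mathrm i|}{32}>1.03,\qquad|1-u^{-3}|=\frac{|283+27\mathrm i|}{256}>1.11.$$
This completes (iii).

For (i), every diagonal entry of $G_a$ equals $\frac23$ when $p=1$. So $G_a=\ell(Y_a)$ for a matrix $Y_a$ with $\|Y_a\|\le1$. If $|u_1-2|\le1$ and $|u_2-2|\le1$, then
$$\operatorname{Re}(u_1u_2)\ge2\operatorname{Re}u_2-|u_2|\ge\tfrac12(|u_2|^2+3)-|u_2|\ge1.$$
Hence $|1-\ell(w_1)\ell(w_2)|\le\rho<1$ on a bidisc of some radius larger than $1$. By Cauchy's estimates, the coefficients of the $k$-th power have absolute sum at most $C\rho^k$. Substitute $Y_1\otimes I$ and $I\otimes Y_2$ for $w_1$ and $w_2$. □

The same failure occurs for discrete data. For fixed knots, the matrix $M$ of a uniform parameter grid tends to $G_1\otimes\dots\otimes G_d$ as the grid is refined.

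So in case (iii), for every $k$, there is a nonsingular fitting problem on a uniform grid with $\lambda\ge\frac12\kappa_p^{-d}$, $P^{(0)}=0$ and $\|Q\|\le1$, whose error after $k$ steps is at least $\frac12\beta^k$. It suffices to sample a spline with suitable control points $\pm1$. The growth is transient, and the examples use strongly graded knots. They show that Theorem 2 has no analogue for bicubic patches or for solids.

**Remark 5.** Theorem 1 provides a remedy for continuous data. Before adding the LSPIA correction to the control net, multiply it in each direction $a$ by $\sum_{l<s}(I-G_a)^l$. This amounts to $s$ univariate sweeps per direction. The error matrix becomes
$$I-\bigotimes_{a=1}^d\big(I-(I-G_a)^s\big).$$
Its norm is at most $(1+C\rho^s)^d-1$. For some $s$ depending only on $p$ and $d$, every step therefore halves the maximum error, for all knot vectors.

## 4. Conclusions

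For B-spline curves and continuous data, LSPIA converges in the maximum norm at a geometric rate that depends only on the degree. For piecewise evenly distributed discrete data, including singular systems and holes, the smallest nonzero eigenvalue controls both the iteration count and the size of the limit, independently of the knots and of the size of the problem.

Among tensor products of equal degrees, only bilinear patches have knot-independent convergence. In the other cases, a bounded number of univariate sweeps restores it for continuous data. We have not determined the best rate $\rho$ in Theorem 1, and the corresponding question for T-splines remains open.
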